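# How far uniform rates of penalized least squares can be improved in varying coefficient partially functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Peng, Zhou and Tang (2016) gave global and uniform error bounds for spline least squares in the varying coefficient partially functional linear model. With $K$ knots and $q$ derivatives, their uniform bound contains the term $K^{1/2-q}$, which in ordinary regression can be lowered to $K^{-q}$. We determine how far it can be lowered here, assuming bounded covariates, normal errors and a covariance link condition of order $\alpha>1/2$. We allow every penalty and every prior that does not depend on the observed curves or responses, and any selection among polynomially many of them. Subject to accuracy conditions on the whole fit, the best term compatible with the global error of a $K$-knot fit is $K^{-q+q/(2q+1)}$ for a varying coefficient and $K^{-q+q/(2q+2\alpha+1)}$ for the slope. These conditions are not needed in the pure functional linear model. A constrained spline estimator attains the bounds, up to a logarithm at one end of the range. The methods covered therefore miss the minimax uniform rate by a power of the sample size, whereas a two-step estimator attains it.

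**Keywords** Functional linear models · Lower bound · Penalized least squares · Posterior contraction · Uniform convergence rate · Varying coefficient model

## 1 Introduction

Regression on a random curve is well understood when the error is measured in a quadratic norm. For example, see Hall and Horowitz (2007), Crambes et al. (2009) and Cardot and Johannes (2010). Johannes and Schenk (2013) obtained optimal pointwise rates over ellipsoids. Peng et al. (2016) added varying coefficient terms to the model and bounded the uniform error of spline least squares by $Kn^{-1/2}+K^{1/2-q}$, the bound of Newey (1997). They concluded that the curve has no effect on the rates.

In ordinary nonparametric regression Newey's bound is not sharp. Huang (2003) showed that the uniform bias of regression splines is of order $K^{-q}$; Belloni et al. (2015) and Chen and Christensen (2015) obtained the optimal uniform rate of Stone (1982); Chen and Christensen (2018) obtained optimal uniform rates for instrumental regression under a stability condition on the sieve; Castillo (2014) and Hoffmann et al. (2015) gave priors with optimal uniform contraction in the white noise model. One might therefore expect a better proof, or at least a better penalty, to give the optimal uniform rate in the model of Peng et al. (2016).

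Several limitations of likelihood methods are also known. Rice (1986) found that partial smoothing splines must undersmooth to estimate a linear parameter at the root-$n$ rate; Robins and Ritov (1997) and Ritov et al. (2014) showed that methods ignoring the design distribution can estimate real-valued functionals badly; Zhang et al. (2017), Celentano and Montanari (2022) and Pathak and Ma (2024) proved lower bounds under quadratic losses for separable penalties, convex penalties and the Lasso, respectively; the preprint arXiv:2612.09358 contains a sup-norm lower bound for a regularized sieve estimator that holds for all its tuning parameters. Our construction uses two ideas from this work. As in Rice (1986), bias in one direction passes into another. As in Robins and Ritov (1997), the design and the parameter share a hidden random pattern.

We find the exact trade-off between global and uniform error for the whole class of penalized least squares estimators and posterior distributions, under Assumptions (B1)–(B5) and the side conditions (7) below. The penalty need not be convex, separable or continuous. The best uniform rate in the class is, up to a logarithm, the minimax rate with $q$ replaced by a smaller effective smoothness. For a twice differentiable varying coefficient its exponent is $8/21$, between the exponent $3/8$ given by Newey's bias term and Stone's exponent $2/5$. To our knowledge, neither this trade-off nor a sup-norm lower bound for arbitrary penalties has been published for functional regression.

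Section 2 defines the model and the estimators. Section 3 states the results, and Sect. 4 constructs the least favourable designs. All proofs are in the Appendix.

## 2 Model and estimation

We observe $n$ independent copies of $(X,U,Z,Y)$, where $X\in L_2=L_2[0,1]$, $U\in[0,1]$, $Z\in\mathbb R^p$ and

$$Y=f_a+\varepsilon,\qquad f_g=\langle X,g_0\rangle+\sum_{l=1}^p g_l(U)Z_l. \tag{1}$$

The case $p=0$ is the functional linear model. The vectors $a=(a_0,\dots,a_p)$ and $g$ belong to the Hilbert space $\mathbb H$ with norm

$$\|g\|_{\mathbb H}^2=\|g_0\|_2^2+\sum_{l=1}^p(\|g_l\|_2^2+\|g_l'\|_2^2).$$

Let $\mathrm{RSS}(g)$ be the residual sum of squares. A *penalty* is any map $\mathrm{pen}:\mathbb H\to[0,\infty]$ that is not identically infinite, and the associated estimators minimize

$$\mathrm{RSS}(g)+\mathrm{pen}(g). \tag{2}$$

A *prior* is any measure $\Pi$ on $\mathbb H$ for which $e^{-\mathrm{RSS}/2}\,d\Pi$ can be normalized to a posterior distribution. Penalties and priors may depend on $n$, on the constants of the model and, measurably, on $(U_i,Z_i)_{i\le n}$. They may not depend on the $X_i$ or $Y_i$.

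Criterion (2) includes regression splines, smoothing splines, shape constraints, total variation and SCAD penalties, and free knots chosen by $C_p$. We also allow an arbitrary choice from a list of $n^A$ penalties or priors. This covers cross-validation and empirical Bayes over grids of polynomial size.

Let the integer $q\ge2$ be the smoothness, and let $\alpha>1/2$ be the order of the link condition in Sect. 3. Put $\alpha_0=\alpha$, $\alpha_j=0$ for $j\ge1$, and

$$\beta_j=\alpha_j+\frac12,\qquad q_j=\frac{q(q+\alpha_j)}{q+\beta_j}=q-\frac{q}{2q+2\alpha_j+1}. \tag{3}$$

Thus $q-1/2<q_j<q$.

Let $S_N$ be the space of splines of fixed degree $k\ge\max(q,\alpha)$ on $N$ equal intervals, and let $P_N$ be the orthogonal projection of $L_2$ onto $S_N$. For $0<\theta\le1$, put

$$\mathbb S(\theta)=\prod_{l=0}^pS_{K_l},\qquad K_l=\lceil\theta^{-1/(q+\alpha_l)}\rceil .$$

The minimizer $\widehat a(\theta)$ of RSS over $\mathbb S(\theta)$ is the estimator of Peng et al. (2016).

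We modify it with a smoothing operator $Q_N:L_2\to S_N$. Fix a nonzero weight $\varpi\ge0$ in $C_c^\infty(0,1)$. On each interval $[i/N,(i+1)/N]$, replace a function by its least squares polynomial of degree $q-1$ for the weight $\varpi(Nt-i)$. Then apply $P_N$. This defines $Q_N$.

Given an index $j$ and an integer $K$, let

$$J=\lceil K^{q_j/q}\rceil,\qquad \Delta=K^{-q_j}+K^{\beta_j}(\log n/n)^{1/2}. \tag{4}$$

The *constrained spline estimator* $\widetilde a$ minimizes RSS over the convex set

$$\mathcal C=\{g\in\mathbb S(K^{-q-\alpha_j}):\ \|g_j-Q_Jg_j\|_\infty\le C_*\Delta\}, \tag{5}$$

where $C_*$ is a sufficiently large constant. It has the form (2). The *two-step estimator* undersmooths and then smooths, in the spirit of Fan and Zhang (1999):

$$\check a_j=Q_{N_j}\widehat a_j(n^{-1/2}),\qquad N_j=\lceil(n/\log n)^{1/(2q+2\beta_j)}\rceil .$$

## 3 Asymptotic properties

Let $\phi_0=1$ and $\phi_\nu(t)=\sqrt2\cos(\pi\nu t)$ for $\nu\ge1$. Define $\Lambda\phi_\nu=(1+\nu)^{-\alpha}\phi_\nu$. Put $\Lambda_0=\Lambda$, and let $\Lambda_j$ be the identity for $j\ge1$. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constants.

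Fix any $d>1$ and $C_0>\max\{2,(3\sum_{\nu\ge1}\nu^{-2\alpha})^{1/2}\}$. Let $\mathcal P$ be the class of laws satisfying (1) and the following assumptions.

(B1) $EX=0$, $\|X\|_2\le C_0$, and $d^{-2}\|\Lambda h\|_2^2\le E\langle X,h\rangle^2\le d^2\|\Lambda h\|_2^2$ for all $h\in L_2$.

(B2) $U$ has a density with values in $[1/C_0,C_0]$.

(B3) For every $j$, $a_j\in C^q[0,1]$ and $\max_{0\le i\le q}\|a_j^{(i)}\|_\infty\le1$.

(B4) $\max_l|Z_l|\le C_0$, and the eigenvalues of $E(Z^*Z^{*T}\mid X,U)$ lie in $[1/C_0,C_0]$, where $Z^*=(1,Z^T)^T$.

(B5) $\varepsilon$ is standard normal and independent of $(X,U,Z)$.

*Remark 1* Assumptions (B2)–(B4) are uniform versions of (A2), (A3), (A5) and (A6) of Peng et al. (2016), with bounded $Z$. Their (A4) has to be replaced. It asks that $\|X\|_2\le C_2$ and that $E\langle X,h\rangle^2\ge C_3\|h\|_2^2$ on the spline space. Summing over an orthonormal basis shows that this space has dimension at most $C_2^2/C_3$, so the number of knots cannot grow. We keep the boundedness and use the customary link condition (Cardot and Johannes 2010). The process in their simulations, with its series left untruncated, satisfies (B1) with $\alpha=1$.

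Fix $j\in\{0,\dots,p\}$ and $\iota>0$. We consider integers $K=K(n)$ with

$$n^{1/(2q+2\alpha_j+1)}\le K\le n^{(1-\iota)/(2q+2\alpha_j)}. \tag{6}$$

In this range the global error bound for a spline fit with $K$ knots is $K^{\beta_j}n^{-1/2}$.

Let $\gamma_n\to0$ be arbitrary, and put $\kappa=(2q-1)/(4q+4\alpha)$. We say that $g$ satisfies the *side conditions* if

$$\|g-a\|_{\mathbb H}\le\gamma_n\qquad\text{and, when } j\ge1,\qquad \|g_0-a_0\|_2\le n^{-\kappa}. \tag{7}$$

The first condition is consistency. The second asks for less than the optimal global rate $n^{-q/(2q+2\alpha+1)}$ of the slope. All $O_p$ and $o_p$ statements in this section are uniform over $\mathcal P$.

**Theorem 1** *Let $A>0$ and let $K$ satisfy (6). There is $c>0$, depending only on $A$, $\iota$ and the constants of $\mathcal P$, with the following property. For each $n$, take any list of at most $n^A$ penalties and priors. Then there is a sequence of laws in $\mathcal P$ under which, with probability tending to one, the set*

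$$\mathcal N=\left\{g\text{ satisfying (7)}:\ \|g_j-a_j\|_2\le cK^{\beta_j}n^{-1/2},\ \ \|g_j-a_j\|_\infty\le cK^{-q_j}\right\}$$

*contains no minimizer of (2) for any penalty in the list, and has posterior mass at most $\exp(-cn^\iota)$ for every prior in the list.*

When $p=0$, the global bound in $\mathcal N$ implies (7) for a suitable $\gamma_n$, so the side conditions can be dropped.

**Theorem 2** *Suppose that (B1)–(B5) and (6) hold. Then $\widetilde a$ satisfies (7) with $\gamma_n=1/\log n$ with probability tending to one, and*

$$\|\widetilde a_j-a_j\|_2=O_p(K^{\beta_j}n^{-1/2}),\qquad \|\widetilde a_j-a_j\|_\infty=O_p\left\{K^{-q_j}+K^{\beta_j}(\log n/n)^{1/2}\right\}.$$

*The same holds for a draw from the posterior when the prior is Lebesgue measure on $\mathcal C$.*

**Theorem 3** *Suppose that (B1)–(B5) hold. Then $\check a$ satisfies (7) with $\gamma_n=1/\log n$ with probability tending to one, and*

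$$\|\check a_j-a_j\|_\infty=O_p\left\{(\log n/n)^{q/(2q+2\alpha_j+1)}\right\},\qquad j=0,\dots,p.$$

*No estimator has a faster uniform rate over $\mathcal P$.*

*Remark 2* Theorems 1 and 2 match up to constants for all $K$ in (6) with $K\le(n/\log n)^{1/(2q_j+2\beta_j)}$. Consider a procedure covered by Theorem 1 that satisfies (7) with probability tending to one, uniformly over $\mathcal P$. The two ends of the range give the following conclusions.

(i) Take $K\asymp n^{1/(2q_j+2\beta_j)}$ and use $\|\cdot\|_2\le\|\cdot\|_\infty$. The uniform error of the procedure is not $o_p(n^{-\rho_j})$, where

$$\rho_j=\frac{q_j}{2q_j+2\alpha_j+1}=\frac{q}{2q+2\alpha_j+1+\dfrac{2\alpha_j+1}{2q+2\alpha_j}}.$$

Theorem 2 attains $(\log n/n)^{\rho_j}$. Hence $\rho_j$ is the best uniform exponent in the class.

(ii) Suppose the procedure has global error $O_p(n^{-q/(2q+2\beta_j)})$. Let $Kn^{-1/(2q+2\beta_j)}$ tend to infinity slowly. Then the uniform error is not $o_p(n^{-q_j/(2q+2\beta_j)})$, and Theorem 2 attains this order. For $j\ge1$ it is exactly the order obtained by interpolating between the global rate and a bound on the $q$th derivative.

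*Remark 3* Lemma 4 gives the unconstrained spline estimator the uniform bound $K^{1/2-q}+K^{\beta_j}(\log n/n)^{1/2}$. Table 1 compares its optimized exponent with those above.

**Table 1** Exponents of the uniform rate for $q=2$ and $\alpha=1$, ignoring logarithms

| | Varying coefficient | Slope |
|---|---|---|
| Spline least squares (upper bound) | $3/8$ | $1/4$ |
| Best penalty or prior, subject to (7) | $8/21$ | $4/15$ |
| Best estimator | $2/5$ | $2/7$ |

The loss for a varying coefficient is caused by the curve. In Example 2 below with $p=1$, we have $Z_1=\pm1$. Without the functional term the model would be an ordinary regression of $YZ_1$ on $U$, where splines attain Stone's rate. Thus the curve changes the best uniform rate of least squares methods, although it does not change the minimax rate.

*Remark 4* The laws in Theorem 1 depend on $n$ and on the list. The theorem concerns minimizers and posterior distributions. It does not cover further processing of them, such as smoothing or taking a posterior mean. We do not know whether (7) can be removed when $p\ge1$.

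## 4 Least favourable designs

By relabelling, assume $j\in\{0,1\}$. We start from a *base design*. Let the $\xi_\nu$ be uniform on $[-\sqrt3,\sqrt3]$ and let $U$ be uniform on $[0,1]$. Let $Z_l\in\{-1,1\}$, with $EZ_1=1/2$ and $EZ_l=0$ for $l\ge2$. All these variables and $\varepsilon$ are independent. Put

$$X^0=\sum_{\nu\ge0}\xi_\nu\Lambda\phi_\nu,\qquad \xi(h)=\sum_{\nu\ge0}\xi_\nu\langle h,\phi_\nu\rangle,\qquad f_g^0=\xi(\Lambda g_0)+\sum_{l=1}^pg_l(U)Z_l .$$

We use a cosine version of the wavelets of Meyer (1992). Take a smooth $\chi$ supported in $[1,5]$ with $\sum_{i\in\mathbb Z}\chi^2(u+2i)=1$ for all $u$. For $1\le l\le N$, set

$$\psi_{N,l}=N^{-1/2}\sum_\nu\chi(\nu/N)\cos(\pi\nu t_l)\,\phi_\nu,\qquad t_l=(l-1/2)/N.$$

By Lemma 1 these functions are orthonormal and localized. Their frequencies lie in $(N,5N)$, so they have mean zero.

Let $J$ be as in (4), and put $\mu=c_0K^{-q-\alpha_j}$, so that $\mu\asymp J^{-q-\beta_j}$. For a set $\mathcal I\subset\{1,\dots,J\}$ of fixed size $s$ and signs $\omega\in\{-1,1\}^K$, let

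$$e=s^{-1/2}\sum_{l\in\mathcal I}\psi_{J,l},\qquad w=K^{-1/2}\sum_{l=1}^K\omega_l\psi_{K,l}.$$

The function $e$ consists of a few bumps, and $w$ is a finer oscillation spread over the interval. They are orthonormal for large $n$, because $5J\le K$. Both examples have the form

$$X=X^0-V\Lambda v,\qquad a_j=\mu\Lambda_j^{-1}(e+Bw),\qquad Y=\mu R+\varepsilon,$$

with real random variables $V$ and $R$, a unit vector $v\in L_2$ and a constant $B$. Coefficients that are not specified are zero. Write

$$x=x(g)=\langle e,\Lambda_jg_j\rangle,\qquad z=z(g)=\langle w,\Lambda_jg_j\rangle,\qquad y=y(g)=\langle v,\Lambda g_0\rangle.$$

Then $f_g=f_g^0-yV$. Apart from a constant, the expected squared residual exceeds $E(\varepsilon-f_g^0)^2$ by

$$\bar H(g)=2\mu y\,E(RV)+y^2EV^2-2\mu E(Rf_g^0)-2yE(Vf_g^0).$$

Fix a small $\delta>0$, depending only on $d$.

**Example 1** ($j=0$) Take $v=w$, $V=\delta\xi(e)$ and $B=2/\delta$. Then (1) holds with $R=\xi(Bw-e)$, and $y=z$. We have

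$$E(RV)=-\delta,\qquad EV^2=\delta^2,\qquad E(Rf_g^0)=Bz-x,\qquad E(Vf_g^0)=\delta x.$$

Hence

$$\bar H(g)=2\mu x-2(B+\delta)\mu z+\delta^2z^2-2\delta xz. \tag{8}$$

**Example 2** ($j=1$) Let $M=\lceil K^{q/(q+\alpha)}\rceil$ and $v=M^{-1/2}\sum_{l\le M}\omega_l'\psi_{M,l}$, with further signs $\omega'$. Take

$$V=\delta\{e(U)+w(U)\},\qquad \tau=4/\delta,\qquad B=15+8/\delta^2,\qquad a_0=\mu\tau\Lambda^{-1}v.$$

Then (1) holds with $R=\tau\xi(v)-\tau V+\{e(U)+Bw(U)\}Z_1$. We have

$$E(RV)=\tau,\qquad EV^2=2\delta^2,\qquad E(Rf_g^0)=\tau y-x+(B-2)z,\qquad E(Vf_g^0)=\delta(x+z)/2.$$

The terms in $\mu y$ cancel, and

$$\bar H(g)=2\mu x-2(B-2)\mu z+2\delta^2y^2-\delta y(x+z). \tag{9}$$

Both laws belong to $\mathcal P$ for small $c_0$ and large $n$. Assumptions (B2), (B4) and (B5) are immediate, since $Z$ is independent of $(X,U)$. By Lemma 1, the derivatives of $a_j$ up to order $q$ are bounded by a multiple of $\mu(J^{q+\beta_j}+BK^{q+\alpha_j})\lesssim c_0$. In Example 2, those of $a_0$ are bounded by a multiple of $\mu\tau M^{q+\alpha}\lesssim c_0$. This gives (B3).

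For (B1), note that $EV=0$ and $|V|\lesssim J^{1/2}$. Hence $\|X-X^0\|_2$ is $O(J^{1/2}K^{-\alpha})$ in Example 1 and $O(K^{q/(2q+1)-q\alpha/(q+\alpha)})$ in Example 2. Both tend to zero because $\alpha>1/2$. Finally, $E\langle X,h\rangle^2$ equals

$$\|\Lambda h-\delta\langle w,\Lambda h\rangle e\|_2^2\qquad\text{and}\qquad\|\Lambda h\|_2^2+2\delta^2\langle v,\Lambda h\rangle^2,$$

respectively, so the link condition holds for small $\delta$.

The true value of $x$ is $\mu$, but the term $2\mu x$ in (8) and (9) pushes a fit with $z\approx0$ towards smaller $x$. The proof shows that no penalty can make $z$ appreciable without a large global error.

## Appendix: Proofs of Theorems

We write $E_n$ for a sample average and $|\cdot|$ for the Euclidean norm. The first two lemmas serve Theorem 1, and the last two serve the upper bounds.

**Lemma 1** *The functions $\psi_{N,1},\dots,\psi_{N,N}$ are orthonormal. For $m\in\{-1,0,1\}$ and $0\le i\le q$,*

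$$\sup_t\sum_l|(\Lambda^m\psi_{N,l})^{(i)}(t)|\lesssim N^{i+1/2-m\alpha},\qquad \|\Lambda^m\psi_{N,l}\|_1\lesssim N^{-1/2-m\alpha}.$$

*Proof* Grouping $\nu$ by residue modulo $2N$ gives

$$\langle\psi_{N,l},\psi_{N,l'}\rangle=\frac1{2N}\sum_{\nu=0}^{2N-1}\left\{\cos\frac{\pi\nu(l-l')}N+\cos\frac{\pi\nu(l+l'-1)}N\right\}=1\{l=l'\}.$$

Put $h(u)=\chi(u)u^i(u+1/N)^{-m\alpha}$. The function $(\Lambda^m\psi_{N,l})^{(i)}(t)$ is a linear combination, with bounded coefficients, of the four sums

$$N^{i-1/2-m\alpha}\sum_\nu h(\nu/N)\exp\{\pm\sqrt{-1}\,\pi\nu(t\pm t_l)\}.$$

Both $h$ and $h''$ are bounded uniformly in $N$, and $t\pm t_l$ is at distance at least $|t-t_l|$ from $2\mathbb Z$. The trivial bound and two summations by parts give

$$|(\Lambda^m\psi_{N,l})^{(i)}(t)|\lesssim N^{i+1/2-m\alpha}(1+N|t-t_l|)^{-2}.$$

Summing over $l$, or integrating over $t$, completes the proof. □

**Lemma 2** *Let $G:\mathbb R^K\to\mathbb R$ be convex with Lipschitz constant $\eta\sqrt K$. Let $\zeta$ be standard normal in $\mathbb R^K$, and let $\omega$ be an independent uniform sign vector. There are absolute constants $C,c'>0$ such that, for every $\lambda>0$,*

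$$P\{G(\zeta+\lambda K^{-1/2}\omega)-G(\zeta)>4\eta\lambda^2\}\le Ce^{-c'\lambda^2}+e^{-K/2}.$$

*Proof* For $\lambda\ge\sqrt K$ the Lipschitz bound suffices. Otherwise put $t=\lambda/(2\sqrt K)\le1/2$ and condition on the midpoint $u=\zeta+t\omega$. The $\omega_l$ are then independent with means $m_l=\tanh(tu_l)$. The function $h(\cdot)=G(u+t\,\cdot)$ is convex with Lipschitz constant $L=\eta\lambda/2$, and the difference to be bounded is $h(\omega)-h(-\omega)$.

Form $\omega^*$ from $\omega$ by flipping each coordinate equal to $\mathrm{sign}(m_l)$, independently, with probability $2|m_l|/(1+|m_l|)$. Then $\omega^*$ has the conditional law of $-\omega$, and $|E(\omega_l^*\mid\omega,u)-\omega_l|\le4|m_l|$. Jensen's inequality gives

$$E\{h(-\omega)\mid u\}\ge E\{h(\omega)\mid u\}-4Lt|u|.$$

Outside an event of probability $e^{-K/2}$ we have $|\zeta|\le2\sqrt K$. Then $|u|\le\frac52\sqrt K$, so $4Lt|u|\le\frac52\eta\lambda^2$.

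Talagrand's inequality (Ledoux 2001, Chapter 4) states that a convex $L$-Lipschitz function of independent variables in $[-1,1]$ differs from its mean by more than $L\lambda$ with probability at most $Ce^{-c'\lambda^2}$. Apply it conditionally to $h(\omega)$ and to $h(-\omega)$. The two deviations add at most $2L\lambda=\eta\lambda^2$. □

**Lemma 3** *For $h\in S_N$,*

$$\|h'\|_2\lesssim N\|h\|_2,\qquad \|h\|_2\lesssim N^{\alpha_l}\|\Lambda_lh\|_2,\qquad \|h\|_\infty\lesssim N^{\beta_l}\|\Lambda_lh\|_2. \tag{10}$$

*For $h\in L_2$,*

$$\|Q_Nh\|_\infty\lesssim\min\{\|h\|_\infty,\ N^{\beta_l}\|\Lambda_lh\|_2\}. \tag{11}$$

*Under (B3), each of*

$$\|a_l-P_Na_l\|_\infty,\quad \|a_l-Q_Na_l\|_\infty,\quad N^{-1}\|(a_l-P_Na_l)'\|_2,\quad N^{\alpha_l}\|\Lambda_l(a_l-P_Na_l)\|_2$$

*is $O(N^{-q})$.*

*Proof* For equally spaced knots, $P_N$ is bounded on $L_\infty$ uniformly in $N$ (de Boor 1976). The standard inverse inequalities give $\|h'\|_2\lesssim N\|h\|_2$ and $\|h\|_\infty\lesssim N^{1/2}\|h\|_2$ on $S_N$. Together with the Jackson inequalities for splines, they give the first and third approximation bounds (DeVore and Lorentz 1993).

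Since $\sum_\nu(\pi\nu)^2\langle h,\phi_\nu\rangle^2=\|h'\|_2^2$, Hölder's inequality yields

$$\|h\|_2^{1+\alpha}\lesssim\|\Lambda h\|_2(\|h\|_2+\|h'\|_2)^\alpha.$$

This proves (10).

Now let $\|h\|_2=1$. The part of $\Lambda h$ with frequencies above $N$ has norm at most $N^{-\alpha}$. The remaining part has a $k$th derivative of norm $O(N^{k-\alpha})$, so it lies within $O(N^{-\alpha})$ of $S_N$. Thus $(I-P_N)\Lambda$ and its adjoint $\Lambda(I-P_N)$ have norm $O(N^{-\alpha})$. Applying the latter to $a_0-P_Na_0$ gives the fourth approximation bound.

The value at $t$ of the piecewise polynomial in the definition of $Q_Nh$ is $\langle\varphi_t,h\rangle$ for some $\varphi_t\in C_c^\infty(0,1)$. By scaling, $\|\varphi_t\|_1\lesssim1$ and $\|\varphi_t^{(i)}\|_2\lesssim N^{i+1/2}$ for $i\le k$. Since $(1+\nu)^{2\alpha}\lesssim N^{2\alpha}\{1+(\nu/N)^{2k}\}$, integration by parts gives $\|\Lambda_l^{-1}\varphi_t\|_2\lesssim N^{\beta_l}$. This proves (11). The second approximation bound follows from Taylor's formula and the reproduction of polynomials of degree $q-1$. □

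Put $\|g\|_n^2=E_nf_g^2$ and $\|g\|_*^2=\sum_l\|\Lambda_lg_l\|_2^2$.

**Lemma 4** *Assume (B1)–(B5) and $n^{-1/2}\le\theta\le1$. With probability tending to one, $\|\cdot\|_n\asymp\|\cdot\|_*$ on $\mathbb S(\theta)$. On this event,*

$$\widehat a(\theta)=a^*+b+\vartheta,\qquad a_l^*=P_{K_l}a_l,\qquad \|a-a^*\|_*\lesssim\theta,\qquad \|b\|_n=O_p(\theta).$$

*Given the covariates, $\sqrt n\,\vartheta$ is standard normal in $(\mathbb S(\theta),\|\cdot\|_n)$. For each $N\le n$, the bounds*

$$\|\vartheta_l\|_\infty\lesssim K_l^{\beta_l}(\log n/n)^{1/2},\qquad \|Q_N\vartheta_l\|_\infty\lesssim N^{\beta_l}(\log n/n)^{1/2}$$

*hold in conditional mean and with probability tending to one. The conditional mean of $\|\vartheta_l\|_2$ is $O(K_l^{\beta_l}n^{-1/2})$.*

*Proof* Conditioning on $(X,U)$ and using (B1), (B2) and (B4) gives $Ef_g^2\asymp\|g\|_*^2$. By (10), $f_g^2\le D\,Ef_g^2$ on $\mathbb S(\theta)$, where

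$$D\lesssim K_0^{2\alpha}+\sum_{l\ge1}K_l\lesssim n^{\alpha/(q+\alpha)}+n^{1/4}.$$

By the matrix Chernoff inequality (Tropp 2012), $E_nf_g^2/Ef_g^2\in[1/2,3/2]$ for all nonzero $g\in\mathbb S(\theta)$, except with probability $2\dim\mathbb S(\theta)\,e^{-c'n/D}\to0$.

Let $f_b$ and $f_\vartheta$ be the empirical projections of $f_{a-a^*}$ and $\varepsilon$. Lemma 3 gives $\|a-a^*\|_*\lesssim\theta$. Hence $\|b\|_n\le\|a-a^*\|_n=O_p(\theta)$ by Markov's inequality.

By (10) and (11), the centred normal variables $\vartheta_l(t)$ and $Q_N\vartheta_l(t)$ have variances $O(K_l^{2\beta_l}/n)$ and $O(N^{2\beta_l}/n)$. The supremum norm of a spline is at most a constant times its largest absolute value on a grid with $k+1$ equally spaced points in each knot interval. The normal tail bound and integration over $t$ give the remaining assertions. □

For $\theta=K^{-q-\alpha_j}$, (10) gives $\|b_j\|_\infty=O_p(K^{1/2-q})$. This proves the bound quoted in Remark 3.

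**Proof of Theorem 1** Use Example 1 or Example 2. Draw $\mathcal I$, $\omega$ and $\omega'$ uniformly, independently of each other and of the base sample $(\xi_i,U_i,Z_i,\varepsilon_i)_{i\le n}$. It suffices to prove the conclusion under this joint law, because some fixed value of $(\mathcal I,\omega,\omega')$ then gives at least the same probability. The constants are chosen in the order $\delta$, $C_1$, $\eta$, $s$, $c_0$, $c$. By (6),

$$n\mu^2\ge c_0^2n^\iota,\qquad \mu\le c_0\sqrt{K/n},\qquad K\le n^{1/4}.$$

*Step 1: a nonrandom set containing $\mathcal N$.* By Lemma 1 and $q\ge2$, $\|a\|_{\mathbb H}\to0$ uniformly in the random choices. Choose a nonrandom $\gamma_n'\to0$ with $\gamma_n'\ge\gamma_n+\|a\|_{\mathbb H}$. Let $\mathcal B$ be the set of $g$ such that

(a) $\|g\|_{\mathbb H}\le\gamma_n'$;

(b) $\sum_l\langle\psi_{K,l},\Lambda_jg_j\rangle^2\le\eta^2K/n$;

(c) all the numbers $|\langle\psi_{J,l},\Lambda_jg_j\rangle|$ are at most $1.05\mu/\sqrt s$, and at most $s$ of them exceed $0.05\mu/\sqrt s$;

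(d) when $j=1$, $\sum_l\langle\psi_{M,l},\Lambda g_0\rangle^2\le M\mu^2/\log^2n$.

Let $g\in\mathcal N$. Then (a) is clear. The square root of the sum in (b) is at most

$$B\mu+K^{-\alpha_j}\|g_j-a_j\|_2\le(Bc_0+c)\sqrt{K/n},$$

so (b) holds for small $c_0$ and $c$. By Lemma 1, for small $c$,

$$|\langle\psi_{J,l},\Lambda_j(g_j-a_j)\rangle|\le CJ^{-\beta_j}cK^{-q_j}\le0.05\mu/\sqrt s.$$

This gives (c). The square root of the sum in (d) is at most $\tau\mu+M^{-\alpha}n^{-\kappa}$. Its ratio to $\sqrt M\mu$ is $O\{M^{-1/2}+(K^{2q}/n)^\kappa\}=o(1/\log n)$, which gives (d). Thus, for large $n$,

$$\mathcal N\subset\mathcal B,\qquad |x(g)-\mu|\le0.05\mu\quad\text{for }g\in\mathcal N. \tag{12}$$

*Step 2: the criterion on $\mathcal B$.* Expanding the square shows that $-\mathrm{RSS}(g)/2$ equals, up to a term free of $g$,

$$L(g)=L^0(g)-\tfrac n2H(g),\qquad L^0(g)=nE_n\{\varepsilon f_g^0-\tfrac12(f_g^0)^2\},$$

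where

$$H(g)=E_n\{2\mu yRV+y^2V^2+2yV\varepsilon-2(\mu R+yV)f_g^0\}.$$

Note that $L^0$ depends only on the base sample.

Since $|f_g^0|\lesssim\|g\|_{\mathbb H}$, we can write $f_g^0=\langle\Phi,g\rangle_{\mathbb H}$ with $\|\Phi\|_{\mathbb H}$ bounded. For any square integrable function $F$ of one base observation, the variance formula in $\mathbb H$ gives

$$E\sup_{\|g\|_{\mathbb H}\le1}|(E_n-E)Ff_g^0|^2\lesssim EF^2/n. \tag{13}$$

Define $T_l=\xi(\psi_{K,l})$ if $j=0$, and $T_l=\psi_{K,l}(U)Z_1$ if $j=1$. The vector $T=(T_l)_{l\le K}$ satisfies

$$ETT^T=I,\qquad |T|^2\lesssim K,\qquad E(T_lf_g^0)=\langle\psi_{K,l},\Lambda_jg_j\rangle.$$

Put

$$\Psi(g)=\sqrt{n/2}\,E_n(Tf_g^0),\qquad W(g)=K^{-1/2}\omega^T\Psi(g).$$

Let $\Omega_1$ be the event

$$E_nTT^T\le2I,\qquad \sup_{g\in\mathcal B}|\Psi(g)|\le\eta\sqrt K.$$

It depends only on the base covariates, and $P(\Omega_1)\to1$. Indeed, the squared Frobenius norm of $E_nTT^T-I$ has mean $O(K^2/n)$. Also, (a), (b) and (13), summed over $l$, bound the supremum by $\eta\sqrt{K/2}+o_p(\sqrt K)$.

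Let $\Omega_2$ be the event that, for all $g\in\mathcal B$,

$$|W-\sqrt{n/2}\,z|\le1,\qquad |H-\bar H|\le0.01\mu^2+\delta^2y^2. \tag{14}$$

To see that $P(\Omega_2)\to1$, condition on $(\mathcal I,\omega,\omega')$. The first bound follows from (a) and (13) with $F=K^{-1/2}\omega^TT$. For the second, $ER^2$ and $EV^2$ are bounded and $|V|\lesssim J^{1/2}$. Hence $(E_n-E)RV$ and $(E_n-E)V^2$ are $O_p(\sqrt{J/n})$. By (13) and Chebyshev's inequality, the other terms of $H-\bar H$ are $O_p(n^{-1/2})(\mu+|y|)$, uniformly on $\mathcal B$. Since $n^{-1/2}=o(\mu)$, the total is $o_p(1)(\mu^2+y^2)$. Neither $\Omega_1$ nor $\Omega_2$ depends on the list.

On $\Omega_2$ there is a constant $C_1\ge1$, depending only on $\delta$, such that

$$H(g)\ge1.5\mu^2-C_1z^2\qquad\text{for }g\in\mathcal N. \tag{15}$$

In Example 2, use (9), (12), (14) and $\delta^2y^2-\delta y(x+z)\ge-(x+z)^2/4$ to get

$$H\ge(1.9-1.05^2/4-0.01)\mu^2-C\mu|z|-z^2/4.$$

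The number in parentheses exceeds $1.6$, and $C\mu|z|\le0.1\mu^2+2.5C^2z^2$. This proves (15). In Example 1, (8) gives $H\ge1.89\mu^2-C\mu|z|$, and (15) follows in the same way.

Next let

$$\mathcal G=\{g\in\mathcal B:\ x\le0.55\mu,\ |z|\le\eta\mu,\ |y|\le\eta\mu\}.$$

By (c), $|x|\le1.05\mu$ on $\mathcal B$. For small $\eta$, (8), (9) and (14) therefore give, on $\Omega_2$,

$$H(g)\le1.2\mu^2\qquad\text{for }g\in\mathcal G. \tag{16}$$

We also require $\eta\le1/(50C_1)$.

*Step 3: the fit cannot follow $w$.* Fix one member of the list. For a bounded continuous function $h$ on $\mathcal B$, put

$$\mathcal F(h)=\sup_{g\in\mathcal B}\{h(g)-\mathrm{pen}(g)/2\}\qquad\text{or}\qquad \mathcal F(h)=\log\int_{\mathcal B}e^h\,d\Pi.$$

Define $\mathcal F_{\mathcal N}$ in the same way, with $\mathcal N$ in place of $\mathcal B$. If the penalty is infinite throughout $\mathcal B$, or if $\Pi(\mathcal B)=0$, the conclusion is trivial. Otherwise $\mathcal F$ is finite. For a prior this holds because RSS is bounded on $\mathcal B$ and the posterior is proper.

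The functional $\mathcal F$ is monotone and convex, and $\mathcal F(h+t)=\mathcal F(h)+t$ for constants $t$. It also satisfies

$$\mathcal F(\max_{i\le m}h_i)\le\max_{i\le m}\mathcal F(h_i)+\log m. \tag{17}$$

Condition on base covariates in $\Omega_1$, and let $\mathbf T$ be the $n\times K$ matrix of observed values of $T$. Since $\mathbf T\mathbf T^T\le2nI$, the error vector can be represented as $\varepsilon'+(2n)^{-1/2}\mathbf T\zeta$. Here $\zeta$ is standard normal in $\mathbb R^K$ and $\varepsilon'$ is an independent normal vector.

Given $\varepsilon'$, the function $L^0(g)$ equals $\zeta^T\Psi(g)$ plus a term free of $\zeta$. Hence $G(\zeta)=\mathcal F(L^0)$ is convex with Lipschitz constant $\eta\sqrt K$, and

$$G(\zeta\pm\lambda K^{-1/2}\omega)=\mathcal F(L^0\pm\lambda W).$$

By Lemma 2 and a union bound, except with probability $O(n^{-A-1})$,

$$\mathcal F(L^0\pm\lambda W-4\eta\lambda^2)\le\mathcal F(L^0)\quad\text{for all integers }\lambda\in[\log n,n]. \tag{18}$$

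If $|W(g)|\ge\log n$, take $\lambda=\lceil4C_1|W(g)|\rceil\le5C_1|W(g)|$. This value lies in $[\log n,n]$ because $|W|\le\eta\sqrt K$. It satisfies

$$\lambda|W|-4\eta\lambda^2\ge(4C_1-100\eta C_1^2)W^2\ge2C_1W^2.$$

So on $\mathcal B$, the function $2C_1W^2$ is at most the maximum of the constant $2C_1\log^2n$ and the functions $\pm\lambda W-4\eta\lambda^2$. By (17) and (18),

$$\mathcal F(L^0+2C_1W^2)\le\mathcal F(L^0)+O(\log^2n).$$

On $\Omega_2$, (14) gives $nz^2/2\le2W^2+2$. Together with (12) and (15), this yields

$$\mathcal F_{\mathcal N}(L)\le\mathcal F(L^0)-0.75n\mu^2+O(\log^2n). \tag{19}$$

*Step 4: an inaccurate fit does better.* Fix $g\in\mathcal B$. By (c), $x(g)\le0.55\mu$ unless $\mathcal I$ contains more than $s/2$ of the exceptional indices of $g$. This has probability at most $2^s(s/J)^{s/2}$. Hoeffding's inequality with (b) gives

$$P(|z|>\eta\mu)\le2e^{-n\mu^2/2}.$$

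In Example 1 we have $y=z$. In Example 2, (d) gives $P(|y|>\eta\mu)\le2e^{-\eta^2\log^2n/2}$. Since $J$ is at least a fixed power of $n$, we can choose $s$ so that, for large $n$,

$$P(g\notin\mathcal G)\le n^{-A-1}\qquad\text{for every fixed }g\in\mathcal B.$$

Now condition on the base sample. For a penalty, apply this bound to a point that comes within $1$ of the supremum defining $\mathcal F(L^0)$. For a prior, normalize $e^{L^0}d\Pi$ on $\mathcal B$. By Fubini's theorem and Markov's inequality, this measure gives $\mathcal G$ mass at least $1/2$, except with probability $2n^{-A-1}$. In either case, outside the exceptional event and on $\Omega_2$, (16) gives

$$\mathcal F(L)\ge\mathcal F(L^0)-0.6n\mu^2-1. \tag{20}$$

Combine (19) and (20), and take a union bound over the list. With probability tending to one, every nontrivial member satisfies

$$\mathcal F_{\mathcal N}(L)\le\mathcal F(L)-0.1n\mu^2 .$$

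For a penalty, this excludes minimizers from $\mathcal N$. For a prior, it bounds the posterior mass of $\mathcal N$ by $\exp(-0.1c_0^2n^\iota)$. □

**Proof of Theorem 2** Apply Lemma 4 with $\theta=K^{-q-\alpha_j}$. Then

$$K_j=K,\qquad K_l^{\alpha_l}\theta\asymp K_l^{-q},\qquad J^{\beta_j}\theta\asymp J^{-q}\asymp K^{-q_j}.$$

We first show that the conclusions hold for any random $g=a^*+h\in\mathcal C$ such that

$$\|h_l\|_2=O_p(K_l^{\beta_l}n^{-1/2}+K_l^{-q})\ \text{ for all }l,\qquad \|Q_Jh_j\|_\infty=O_p(\Delta). \tag{21}$$

The global bound follows from Lemma 3 and $K^{-q}\le K^{\beta_j}n^{-1/2}$. By (5) and Lemma 3,

$$\|g_j-a_j\|_\infty\le\|g_j-Q_Jg_j\|_\infty+\|Q_Jh_j\|_\infty+\|Q_Ja_j^*-a_j\|_\infty=O_p(\Delta).$$

For $l\ge1$, Lemma 3 gives $\|g_l'-a_l'\|_2=O_p(K_l^{3/2}n^{-1/2}+K_l^{1-q})$. Each $K_l$ is at least a fixed power of $n$ and at most of order $n^{(1-\iota)/(2q+2\alpha_l)}$. Hence $\|g-a\|_{\mathbb H}$ decays as a power of $n$, and $K_0^{\beta_0}n^{-1/2}=o(n^{-\kappa})$. When $j\ge1$, (6) gives $\theta\le n^{-q/(2q+1)}$, so

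$$K_0^{-q}\le n^{-q^2/\{(2q+1)(q+\alpha)\}}=o(n^{-\kappa}).$$

This proves (7). It remains to verify (21) in the two cases.

Let $\mathcal C/2$ be the set (5) with $C_*/2$ in place of $C_*$. For large $C_*$, Lemmas 3 and 4 show that $a^*+\vartheta\in\mathcal C/2$ with probability tending to one. We work on this event.

The estimator $\widetilde a$ is the $\|\cdot\|_n$-projection of $\widehat a(\theta)$ onto $\mathcal C$. Projection onto a closed convex set does not increase distances, so

$$\|\widetilde a-a^*-\vartheta\|_n\le\|b\|_n=O_p(\theta).$$

Now (10), (11) and Lemma 4 give (21).

The posterior is the law of $\widehat a(\theta)+\vartheta'$ conditioned to lie in $\mathcal C$, where $\vartheta'$ is a conditionally independent copy of $\vartheta$. For large $C_*$, the symmetric set $\mathcal C/2$ contains $\vartheta'$ with probability at least $1/2$. Averaging the normal likelihood ratio over $\pm\vartheta'$ gives, conditionally on the data,

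$$P\{\widehat a(\theta)+\vartheta'\in\mathcal C\}\ge P(b+\vartheta'\in\mathcal C/2)\ge\tfrac12e^{-n\|b\|_n^2/2}.$$

The seminorms $\|\vartheta_l'\|_2$ and $\|Q_J\vartheta_j'\|_\infty$ have Lipschitz constants $O(K_l^{\alpha_l})$ and $O(J^{\beta_j})$ with respect to $\|\cdot\|_n$. By Gaussian concentration, each exceeds its mean by more than $\|b\|_n+\theta$ times its Lipschitz constant with probability at most $e^{-n(\|b\|_n+\theta)^2/2}$. After conditioning on $\mathcal C$, this probability is at most $2e^{-n\theta^2/2}\to0$. Lemma 4 bounds the means, so $h=b+\vartheta+\vartheta'$ satisfies (21). □

**Proof of Theorem 3** Apply Lemma 4 with $\theta=n^{-1/2}$, and write $N=N_j$. We have

$$\check a_j-a_j=(Q_Na_j-a_j)+Q_N(a_j^*-a_j+b_j)+Q_N\vartheta_j.$$

By Lemmas 3 and 4, the supremum norms of the three terms are $O(N^{-q})$, $O_p(N^{\beta_j}n^{-1/2})$ and $O_p\{N^{\beta_j}(\log n/n)^{1/2}\}$. All are $O_p(N^{-q})$, which is the stated rate. Since $\check a_j\in S_N$, Lemma 3 gives $\|\check a_j'-a_j'\|_2=O_p(N^{1-q})$. Together with $q/(2q+2\alpha+1)>\kappa$, this proves (7).

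For the lower bound, use the base design and the $N$ hypotheses

$$a_j=cN^{-q-\beta_j}\Lambda_j^{-1}\psi_{N,l},\qquad 1\le l\le N,$$

with all other coefficients zero. By Lemma 1 they satisfy (B3) for small $c$. Taking inner products with $\Lambda_j\psi_{N,l}$ shows that they are separated in supremum norm by a multiple of $N^{-q}$. Their pairwise Kullback–Leibler divergences equal $c^2nN^{-2q-2\beta_j}\le c^2\log n$. For small $c$ and large $n$, Fano's inequality (Tsybakov 2009) shows that every estimator has error of order at least $N^{-q}$, with probability at least $1/2$, under one of these hypotheses. □

## References

Belloni A, Chernozhukov V, Chetverikov D, Kato K (2015) Some new asymptotic theory for least squares series: pointwise and uniform results. J Econom 186:345–366

Cardot H, Johannes J (2010) Thresholding projection estimators in functional linear models. J Multivar Anal 101:395–408

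Castillo I (2014) On Bayesian supremum norm contraction rates. Ann Stat 42:2058–2091

Celentano M, Montanari A (2022) Fundamental barriers to high-dimensional regression with convex penalties. Ann Stat 50:170–196

Chen X, Christensen TM (2015) Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. J Econom 188:447–465

Chen X, Christensen TM (2018) Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. Quant Econ 9:39–84

Crambes C, Kneip A, Sarda P (2009) Smoothing splines estimators for functional linear regression. Ann Stat 37:35–72

de Boor C (1976) A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio. Math Comput 30:765–771

DeVore RA, Lorentz GG (1993) Constructive approximation. Springer, Berlin

Fan J, Zhang W (1999) Statistical estimation in varying coefficient models. Ann Stat 27:1491–1518

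Hall P, Horowitz J (2007) Methodology and convergence rates for functional linear regression. Ann Stat 35:70–91

Hoffmann M, Rousseau J, Schmidt-Hieber J (2015) On adaptive posterior concentration rates. Ann Stat 43:2259–2295

Huang JZ (2003) Local asymptotics for polynomial spline regression. Ann Stat 31:1600–1635

Johannes J, Schenk R (2013) On rate optimal local estimation in functional linear regression. Electron J Stat 7:191–216

Ledoux M (2001) The concentration of measure phenomenon. American Mathematical Society, Providence

Meyer Y (1992) Wavelets and operators. Cambridge University Press, Cambridge

Newey WK (1997) Convergence rates and asymptotic normality for series estimators. J Econom 79:147–168

Pathak R, Ma C (2024) On the design-dependent suboptimality of the Lasso. arXiv:2402.00382

Peng QY, Zhou JJ, Tang NS (2016) Varying coefficient partially functional linear regression models. Stat Pap 57:827–841

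Rice J (1986) Convergence rates for partially splined models. Stat Probab Lett 4:203–208

Ritov Y, Bickel PJ, Gamst AC, Kleijn BJK (2014) The Bayesian analysis of complex, high-dimensional models: can it be CODA? Stat Sci 29:619–639

Robins JM, Ritov Y (1997) Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Stat Med 16:285–319

Stone CJ (1982) Optimal global rates of convergence for nonparametric regression. Ann Stat 10:1040–1053

Sup-norm convergence rates of nonparametric least squares estimators via local perturbations (2026). Preprint, arXiv:2612.09358

Tropp JA (2012) User-friendly tail bounds for sums of random matrices. Found Comput Math 12:389–434

Tsybakov AB (2009) Introduction to nonparametric estimation. Springer, New York

Zhang Y, Wainwright MJ, Jordan MI (2017) Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. Electron J Stat 11:752–799
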